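# How Long Must a Reranker's Shortlist Be? Margin-Free Embedding Retrieval Below Dimension 2k

Claude

*Autonomous unpublished manuscript*

## Abstract

Embedding models are often used as a first stage. They need only place the $k$ relevant documents in a shortlist, which a reranker then reads. The dimension bound of Weller et al. does not cover this use, since it requires the top $k$ to be exact. We study shortlists for freely chosen vectors with no margin requirement, where dimension $2k$ is known to give exact retrieval.

For $n$ documents in dimension $d<2k$, let $t=k-\lfloor d/2\rfloor$. The classical moment curve needs a shortlist of about $(t/k)n$ documents for its worst relevant set when $n\gg k$. We construct an embedding in which **every** $k$-subset fits in a shortlist of $k+O(n(t^2+k\log k)/k^2)$ documents. We also show that in every embedding, at least half of the $k$-subsets need $\Omega(nt^2/k^2)$. The optimal length is therefore $\Theta(k+(t/k)^2n)$ whenever $t\ge\sqrt{k\log k}$.

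Finally, when $k\to\infty$, $n/k\to\infty$ and $d/2k$ tends to a constant in $(0,1)$, the optimal shortlist fractions for the worst relevant set and for a random one converge to exactly the same limit.

## 1 Introduction

Single-vector retrievers are now asked to serve queries that may select almost any combination of documents. Weller et al. (2025) showed that the dimension limits which combinations are possible. If all $k$-subsets of $n$ unit vectors in $\mathbb R^d$ can be retrieved with margin $\gamma$, then $d\ge\log\binom nk/\log(1+1/\gamma)$. They also note that without a margin, dimension $2k$ is enough for any corpus, by placing the documents on the moment curve.

Both statements concern an exactly correct top $k$. Their experiments, however, report recall@100 with two relevant documents, and one of the remedies they discuss is a reranker. A reranker can only recover documents that reach it. This raises a question that their theorem leaves open: **how much dimension can be saved by reading further down the ranking?**

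We study this question without a margin, so that our lower bound applies to every inner-product retriever at any precision. Suppose that $n\gg k$ and that the reranker reads a fixed small fraction $\delta$ of the corpus. For large $k$, the moment curve then saves about $2k\delta$ of its $2k$ dimensions. We show that the optimal saving has order $k\sqrt\delta$.

The main difficulty is the construction. A random set on the moment curve contains unusually close pairs, and a query can treat each such pair as one document. An evenly spaced set has no close pairs. We build an embedding in which a query can change the relevant notion of closeness throughout the corpus by leaving a few coordinates unused. No relevant set is badly spaced for all of these choices.

Our contributions are:

1. A lower bound on the shortlist length in every dimension $d<2k$, which holds for at least half of all relevant sets (Theorem 1).
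2. An embedding that serves all relevant sets and matches this bound up to a constant factor when $k-\lfloor d/2\rfloor\ge\sqrt{k\log k}$ (Theorem 2).
3. A proof that the optimal worst-case and average-case shortlist fractions coincide in the limit $k\to\infty$, $n/k\to\infty$, with $d/2k$ converging in $(0,1)$ (Theorem 3). When this ratio is close to 1, the moment curve is suboptimal even on average.

## 2 Related Work

### 2.1 Dimension Bounds for Exact Retrieval

The sufficiency of dimension $2k$ comes from cyclic polytopes and the sign-rank construction of Alon, Frankl and Rödl (1985). Wang et al. (2026) record that $\min\{2k,n-1\}$ is the exact dimension for retrieving all subsets of size at most $k$. Bangachev et al. (2026) show that the best margin, of order $k^{-1/2}$, takes dimension $\Theta(k\log(n/k))$. None of these results lets an irrelevant document outrank a relevant one.

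### 2.2 Small Sets That Force Large Halfspaces

Bárány, Schmerl, Sidney and Urrutia (1989) proved that any $n$ points in $\mathbb R^p$ contain $\lfloor(p+3)/2\rfloor$ points such that every ball containing them contains at least $c_pn$ points. Smorodinsky, Sulovský and Wagner (2008) raised $c_p$ from exponentially small to order $p^{-3}$. After lifting balls to halfspaces, this corresponds to our case $t=1$. It is the closest earlier lower bound we know.

A set with no short shortlist is a strong $\varepsilon$-net for halfspaces. Pach and Tardos (2013) and Kupavskii, Mustafa and Pach (2016) constructed point sets that need large nets when $\varepsilon$ is small. Short lists correspond to $\varepsilon$ near 1. In that range, for large $k$, we know of no earlier construction that improves on the order of the moment curve.

### 2.3 Origins of the Techniques

Our lower bound combines Clarkson–Shor sampling (1989) with a count of separable sets. The count adapts the set-pair arguments of Alon and Kalai (1985), Clarkson (1993) and Wagner (2006).

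Our first construction uses the standard encoding of decision lists as linear threshold functions. Lifting points along many different orders also appears in the neighborly polytopes of Padrol (2013) and Gonska and Padrol (2016). Replacing randomness by a small menu of choices is in the spirit of Ahlswede's elimination technique (1978). The new ingredient is a way to fit such a menu into one embedding, by shifting coordinates, at a small additive cost in dimension.

## 3 Shortlist Capacity of Vector Embeddings

**Setup.** An embedding is a list $V=(v_1,\dots,v_n)$ of vectors in $\mathbb R^d$, with repetitions allowed. The *shortlist length* of a nonempty $S\subseteq[n]$ is

$$L_V(S)=\min_{u\in\mathbb R^d}\ \bigl|\{j:\langle u,v_j\rangle\ge\min_{i\in S}\langle u,v_i\rangle\}\bigr|,$$

and $L_V(\emptyset)=0$. This is the least $K$ for which some query has perfect recall@$K$, with ties counted against the query. It cannot decrease when $S$ grows. For $n\ge k$, define

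$$K_{\max}(n,k,d)=\min_V\max_{|S|=k}L_V(S),\qquad K_{\rm avg}(n,k,d)=\min_V\ \mathbb E_{|S|=k}\,L_V(S).$$

We assume $1\le d<2k$ and call $t=k-\lfloor d/2\rfloor$ the *deficit*. Logarithms are natural. Requiring unit vectors costs at most one dimension: replace $v$ by $(v,1)/\|(v,1)\|$ and put the threshold in the last coordinate of the query.

We use two elementary facts.

* **Sampling.** A set obtained from $k$ independent uniform draws extends to a uniform $k$-subset by adding random elements. Its shortlist length is therefore stochastically no larger than that of a uniform $k$-subset.
* **Duplication.** Giving each of $N$ vectors to at most $\lceil n/N\rceil$ documents shows that $K_{\max}(n,k,d)\le\lceil n/N\rceil K_{\max}(N,k,d)$ for all $n,N\ge k$.

**Theorem 1 (Shortlist lower bound).** *Let $n\ge k$ and $1\le d<2k$. In every embedding, all but a $2^{-t}$ fraction of the $k$-subsets $S$ satisfy*

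$$L_V(S)>\frac1{400}\Bigl(\frac tk\Bigr)^2n .$$

The proof uses the skew Bollobás theorem (Frankl, 1982). Suppose $(X_i,Y_i)_{i\le J}$ are pairs of sets with $|X_i|=a$, $|Y_i|=b$ and $X_i\cap Y_i=\emptyset$, and suppose $X_i\cap Y_j\ne\emptyset$ whenever $i<j$. Then $J\le\binom{a+b}a$.

**Lemma 1.** *Let $d<2k$, and take $N>k$ points in $\mathbb R^d$, not necessarily distinct. The number of $k$-sets $T\subseteq[N]$ that a hyperplane strictly separates from their complement is at most*

$$2\sum_{s=t}^k(2s+1)\binom N{k-s}\binom{k+2s}s .$$

*Proof.* Append a coordinate 1 to each point to get $w_1,\dots,w_N\in\mathbb R^{d+1}$, with coordinates indexed $0,\dots,d$. Write $f(i)=\langle f,w_i\rangle$. Each separable $T$ has a separator $f$ that is positive on $T$ and negative elsewhere. This condition is open, so we may perturb the $w_i$ until all square minors of their matrix are nonzero.

*Assigning a vertex to each set.* Let $q$ be least such that $T$ has a separator supported on coordinates $0,\dots,q$. Scale this separator so that $f_q=\sigma\in\{\pm1\}$. Let $E$ be the $q$-dimensional affine space of vectors supported on these coordinates with $f_q=\sigma$. Put

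$$P_T=\{f\in E: f\ge0\text{ on }T,\ f\le0\text{ off }T\}.$$

This nonempty polyhedron is bounded. Otherwise some nonzero $f$ supported on coordinates $0,\dots,q-1$ would satisfy the same weak inequalities. It would vanish on at most $q-1$ of the $w_i$, whose truncations to those coordinates are linearly independent. We could then perturb $f$ to a strict separator on the same coordinates, contradicting the choice of $q$.

For each $(q,\sigma)$, fix a linear function $\varphi$ with distinct values at the finitely many points of $E$ that vanish on $q$ indices. Let $f_T$ be the vertex minimizing $\varphi$ on $P_T$. It vanishes on exactly $q$ indices. Let $A_T$ be those in $T$ and $B_T$ those outside $T$, and put

$$C_T=T\setminus A_T=\{i:f_T(i)>0\}.$$

Inactive constraints do not affect optimality, so

$$f\in E,\quad f\ge0\text{ on }A_T,\quad f\le0\text{ on }B_T\quad\Longrightarrow\quad\varphi(f)\ge\varphi(f_T).\tag{1}$$

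*Two counts.* Fix $\sigma$, $a=|A_T|$ and $b=|B_T|$, so that $q=a+b\le d$.

First consider the sets with a given $A_T$. They have distinct vertices. If $\varphi(f_T)<\varphi(f_{T'})$, then (1) for $T'$ forces $C_T\cap B_{T'}\ne\emptyset$. Also $C_T\cap B_T=\emptyset$. By the skew Bollobás theorem there are at most $\binom{k-a+b}{k-a}$ such sets.

Next consider the sets with a given $B_T$. They also have distinct vertices. If $\varphi(f_T)>\varphi(f_{T'})$, then $C_T\cap A_{T'}\ne\emptyset$, since otherwise $2f_{T'}-f_T$ would contradict (1) for $T'$. Also $C_T\cap A_T=\emptyset$. So there are at most $\binom ka$ such sets.

*Summing.* Write $\min(a,b)=k-s$, so that $t\le s\le k$. Choose the smaller of $A_T$ and $B_T$ in at most $\binom N{k-s}$ ways.

If $a\le b$, then $k-s\le b\le k+s-1$. The first count contributes at most $2s\binom{k+2s}s$ over these values of $b$. If $b<a$, the second count contributes at most $\sum_{i<s}\binom ki\le\binom{k+2s}s$ over all values of $a$. Summing over $s$ and $\sigma$ proves the lemma. ∎

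*Proof of Theorem 1.* Draw $N=k+m$ documents independently and uniformly, and let $S$ consist of the first $k$ draws. If $L_V(S)\le\delta n$, the other $m$ draws avoid a fixed optimal shortlist with probability at least $(1-\delta)^m$. In that event the first $k$ draws are strictly separable from the rest.

By exchangeability, the probability of such a separation is at most the bound of Lemma 1 divided by $\binom Nk$. We have $\binom N{k-s}/\binom Nk\le(k/m)^s$, and $\binom{k+2s}s\le(e(k+2t)/t)^s$ for $s\ge t$. Hence

$$\Pr[L_V(S)\le\delta n]\le(1-\delta)^{-m}\sum_{s\ge t}2(2s+1)z^s,\qquad z=\frac{ek(k+2t)}{mt}.\tag{2}$$

By the sampling fact, (2) also holds for a uniform $k$-subset.

Take $m=\lfloor250k^2/t\rfloor$, so that $z\le3e/249<1/30$. Since $2(2s+1)\le6^s$, the sum is at most $\frac54\,5^{-t}\le4^{-t}$. For $\delta=t^2/(400k^2)$ we have $(1-\delta)^{-m}\le e^{250t/399}\le2^t$. The probability is therefore at most $2^{-t}$. ∎

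### 3.1 Implications

**Numerical instantiation.** Inequality (2) is much stronger than the uniform constant $1/400$ suggests. Take $d=1024$ and $k=1000$, so that $t=488$. With $m=30{,}000$ we have $z<1/e$, and for $\delta=0.015$ the right side of (2) is below $10^{-11}$. Almost every relevant set then needs more than 1.5% of the corpus to be reranked, whatever the embedding.

**Consequences.** Apply Theorem 1 to points of $\mathbb R^p$ lifted by $v\mapsto(v,\|v\|^2)$, with $k=\lfloor(p+3)/2\rfloor$ and $t=1$. This gives $c_p\ge1/(100(p+3)^2)$ in the ball problem of Section 2.2, improving the order $p^{-3}$.

## 4 Construction: One Embedding for Every Relevant Set

Theorem 1 already holds for typical sets, so one might expect the worst set to need a much longer list. This is what happens on the moment curve (Appendix A). We now show that it can be avoided once the deficit is moderately large.

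**Theorem 2 (Shortlist upper bound).** *For all $n\ge k$ and $1\le d<2k$,*

$$K_{\max}(n,k,d)\le k+300\,n\,\frac{t^2+k\log k}{k^2}.$$

*In particular, if $t\ge\sqrt{k\log k}$, then $K_{\max}$ and $K_{\rm avg}$ are both $\Theta(k+(t/k)^2n)$, with absolute constants.*

### 4.1 Queries as Decision Lists

Fix orders $\rho_1,\dots,\rho_D$ of $[N]$, viewed as bijections to $[N]$. A *decision list* chooses thresholds $\theta_i\in\{0,\dots,N\}$ and signs $\sigma_i\in\{\pm1\}$. Rule $i$ fires on document $y$ if $\rho_i(y)\le\theta_i$. The document is accepted if some rule fires and the first rule to fire has sign $+1$.

**Lemma 2.** *There is an embedding in $\mathbb R^D$, depending only on the orders, in which the accepted set of every decision list has the form $\{y:\langle u,v_y\rangle>1\}$.*

*Proof.* Put $R_{D+1}=1$ and $R_i=(2D+2)R_{i+1}^{2N}$. Set

$$v_{y,i}=R_i^{-2\rho_i(y)},\qquad u_i=\sigma_iR_i^{2\theta_i+1}.$$

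A firing rule $i$ contributes between $R_i$ and $R_i^{2N}$ in absolute value. All nonfiring rules together contribute less than $1/2$ in absolute value. If $i$ is the first rule to fire, then

$$\sigma_i\langle u,v_y\rangle\ge R_i-DR_{i+1}^{2N}-\tfrac12>1.\qquad∎$$

### 4.2 The Shuffled Embedding

Split $N=BP$ documents into groups $X_1,\dots,X_B$ of size $P$. There are $k-t$ *rounds*. Round $c$ has an order $\pi_c$ that lists $X_1$ first, then $X_2$, and so on. Inside each group the order is uniformly random, independently for every group and every round.

Each round supplies two rules that use $\pi_c$: a rejecting rule followed by an accepting rule. Lemma 2 gives an embedding in dimension $2(k-t)\le d$.

A query for $S$ proceeds round by round. It may leave a round idle by setting both thresholds to 0. It may also *take $j$ documents*, as follows. Let $s_1,\dots,s_j$ be the first $j$ undecided members of $S$ in the order $\pi_c$. Set the rejecting threshold to $\pi_c(s_1)-1$ and the accepting threshold to $\pi_c(s_j)$.

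This move rejects no member of $S$. It accepts $s_1,\dots,s_j$, and any other document it accepts lies between $s_1$ and $s_j$. Taking one document is therefore free. Since all orders list the groups in the same sequence, $S$ is consumed group by group.

Put $j_b=|S\cap X_b|$. If $j_b\ge2$, let $G(b,c)$ be the number of documents strictly between the first two members of $S\cap X_b$ in the order $\pi_c$. If the query starts on group $b$ in round $c$, it can take two documents at a cost of at most $G(b,c)$ false positives.

For fixed $S$, the variables $G(b,c)$ are independent. For integers $0\le g\le P$,

$$\Pr[G(b,c)\ge g]=\binom{P-g}{j_b}\Big/\binom P{j_b}\le e^{-gj_b/P}.\tag{3}$$

The exponential bound consequently holds for all real $g\ge0$.

### 4.3 Proof of Theorem 2

If $t>k/8$, the claimed bound exceeds $n$. So assume $t\le k/8$, which implies $k\ge8$. Take $B=\lfloor k/2\rfloor\ge4k/9$ and any integer $P\le2k$ with $N=BP\ge k$. Write

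$$\Lambda=t^2+k\log k,\qquad Q=\frac k{16t}.$$

We show that some choice of the orders gives

$$L_V(S)\le k+64P\Lambda/k\quad\text{for every $k$-set }S.\tag{4}$$

Call a group with $j_b\ge2$ *heavy* if $j_b>Q$, and *light* otherwise. Groups with $j_b=1$ hold at most $B\le k/2$ members of $S$. Hence either the heavy groups or the light groups hold at least $k/4$ members.

**Case 1: the heavy groups hold at least $k/4$ members.** Taking all of $S\cap X_b$ in one round costs at most $P$ false positives. For a heavy group it saves $j_b-1\ge j_b/2>Q/2$ rounds.

Do this for $\lceil2t/Q\rceil$ heavy groups, or for all of them if there are fewer. Take all other members of $S$ one at a time. This saves at least $\min(t,k/8)=t$ rounds, so $k-t$ rounds suffice. The cost is at most $P(32t^2/k+1)$, and (4) holds for every choice of orders.

**Case 2: the light groups hold at least $k/4=4tQ$ members.** Scan the light groups in order, and close a *run* as soon as it holds at least $Q$ members of $S$. Each run holds fewer than $2Q$ members, so we can form $2t$ runs.

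For a *shift* $\ell\in\{0,\dots,t-1\}$, consider the following queries:

1. Leave the first $\ell$ rounds idle.
2. Choose one group in each run, and take two documents in the first round spent on that group.
3. Take all other members of $S$ one at a time.

Such a query uses $\ell+k-2t\le k-t$ rounds. If it chooses group $b$ in run $i$, it starts on that group in round

$$c(b,\ell)=\ell+1+\sum_{b'<b}j_{b'}-(i-1).$$

This number does not depend on the choices made in other runs. The best query with shift $\ell$ therefore has at most $\sum_{i=1}^{2t}Z_{\ell,i}$ false positives, where

$$Z_{\ell,i}=\min_{b\text{ in run }i}G(b,c(b,\ell)).$$

Distinct pairs $(b,\ell)$ give distinct pairs $(b,c(b,\ell))$. Thus **all $2t^2$ variables $Z_{\ell,i}$ are independent**, although the shifts leave fewer than $t$ rounds idle.

By (3), $\Pr[Z_{\ell,i}\ge g]\le e^{-gQ/P}$. It follows that $\mathbb E\exp(QZ_{\ell,i}/(2P))\le2$. Markov's inequality gives

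$$\Pr\Bigl[\sum_{\ell,i}Z_{\ell,i}\ge\frac{4P\Lambda}Q\Bigr]\le2^{2t^2}e^{-2\Lambda}\le k^{-2k}.$$

Since $N\le k^2$, there are at most $(ek)^k<k^{2k}$ sets $S$. Some choice of orders therefore avoids this event for every $S$ in Case 2. For each such $S$, averaging over the $t$ shifts gives a query with at most $4P\Lambda/(Qt)=64P\Lambda/k$ false positives. This proves (4).

**Arbitrary corpus sizes.** If $n\le2kB$, take $P=\lceil n/B\rceil\le3n/(2B)\le27n/(8k)$ and discard the surplus documents. Then (4) gives $K_{\max}\le k+216n\Lambda/k^2$.

If $n>2kB$, take $P=2k$ and use duplication:

$$K_{\max}\le\frac{2n}{BP}\Bigl(k+\frac{64P\Lambda}k\Bigr)\le\frac{9n}{4k}+\frac{288n\Lambda}{k^2}\le\frac{300n\Lambda}{k^2}.$$

The final assertion of the theorem follows because Theorem 1 gives $K_{\max}\ge K_{\rm avg}\ge\max\{k,\ nt^2/(800k^2)\}$. ∎

### 4.4 Implications

**Corollary 1 (Dimension saved by reranking).** *Let $k\ge2$, $1200(\log k)/k\le\delta<1$ and $n\ge2k/\delta$. Let $d^*$ be the least dimension in which every $k$-subset fits in a shortlist of at most $\delta n$ documents. Then*

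$$2k-40k\sqrt\delta\ \le\ d^*\ \le\ 2k-\tfrac1{35}k\sqrt\delta .$$

*Proof.* If a dimension $d<2k$ suffices, Theorem 1 gives $2k-d\le2t<40k\sqrt\delta$.

For the upper bound, take $t=\lfloor k\sqrt\delta/35\rfloor\ge1$ and $d=2k-2t$. The three terms in Theorem 2 are at most $\delta n/2$, $\delta n/4$ and $\delta n/4$. Finally, $2t\ge k\sqrt\delta/35$. ∎

## 5 Construction: From Random Sets to All Sets

Theorem 2 loses a constant factor. When the deficit is proportional to $k$, a second use of shifts removes the gap between the worst case and the average case in the limit.

**Theorem 3 (A common limit).** *There is a function $\Phi$ on $(0,1)$ with the following property. If $k\to\infty$, $n/k\to\infty$ and $d/2k\to1-x$ with $0<x<1$, then*

$$\frac{K_{\max}(n,k,d)}n\to\Phi(x)\qquad\text{and}\qquad\frac{K_{\rm avg}(n,k,d)}n\to\Phi(x).$$

*It satisfies*

$$1-\exp\Bigl(-\frac{x^2}{e^2(1+2x)}\Bigr)\le\Phi(x)\le x+(1-x)\log(1-x).\tag{5}$$

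*Moreover, $(e^{-2}-o(1))x^2\le\Phi(x)\le(\frac14+o(1))x^2$ as $x\to0$.*

*Proof.* For an embedding $W$ of $n_0$ documents in $\mathbb R^{d_0}$, let $\alpha_W(k_0)$ be the expectation of $L_W(T)/n_0$, where $T$ consists of $k_0$ independent uniform draws. Define

$$\Phi(x)=\inf\Bigl\{\alpha_W(k_0):\ \frac{d_0+1}{2k_0}<1-x\Bigr\},\tag{6}$$

where the infimum ranges over all $n_0,d_0,k_0$ and $W$.

**Step 1: $\limsup K_{\max}/n\le\Phi(x)$.** Fix $W=(w_1,\dots,w_{n_0})$ and $k_0$ as in (6), and put $\alpha=\alpha_W(k_0)$. Fix $\eta\in(0,1)$ with $(1+\eta)(d_0+1)/(2k_0)<1-x$.

For each $T\subseteq[n_0]$, choose an affine function $g_T$ that is positive on an optimal shortlist for $T$ and negative on the other vectors of $W$. Take $g_\emptyset=-1$. After scaling, $1\le|g_T(w_j)|\le\Gamma$ for all $T$ and $j$, for some constant $\Gamma$.

Put $P=\lceil k_0/\eta^2\rceil$ and $J=n_0^P$. Let $h_1,h_2,\dots$ cycle through all $J$ functions $\mathbb Z\to[n_0]$ of period $P$. Neither $P$ nor $J$ depends on $k$. Set

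$$N=\lceil k/\eta\rceil,\qquad r=\lfloor k/k_0+N/P\rfloor+1,\qquad M=(2r\Gamma)^2.$$

Embed $y\in[N]$ as the concatenation of the blocks

$$M^{cy}\,(w_{h_c(y)},1),\qquad c=1,\dots,r+J.$$

The dimension is at most $(1+\eta)(d_0+1)k/k_0+O(1)$, which is at most $d$ for large $k$.

Given a $k$-set $S\subseteq[N]$, cut $[N]$ into consecutive intervals $I_1,I_2,\dots$. Close an interval when it has $P$ elements or $k_0$ members of $S$. There are at most $r$ intervals. Put $\theta_1=0$ and $\theta_{i+1}=\theta_i+\max I_i+\frac12$.

For a shift $\ell\in\{0,\dots,J-1\}$, let $T_i=h_{\ell+i}(S\cap I_i)$. Place the coefficients of $M^{-\theta_i}g_{T_i}$ in block $\ell+i$ of the query, and zeros in the unused blocks. The score of $y$ is

$$\sum_iM^{(\ell+i)y-\theta_i}\,g_{T_i}(w_{h_{\ell+i}(y)}).$$

From term $i$ to term $i+1$, the exponent changes by $y-\max I_i-\frac12$. So for $y\in I_i$, exponent $i$ exceeds every other exponent by at least $\frac12$. By the choice of $M$, term $i$ determines the sign of the score. In particular, every member of $S$ has a positive score.

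Now choose $\ell$ uniformly. For each $i$, the values of $h_{\ell+i}$ on $I_i$ are independent and uniform, because $|I_i|\le P$. A document $y\in I_i\setminus S$ thus has a positive score with probability $\mathbb E L_W(T_i)/n_0\le\alpha$. Hence some shift gives at most $k+\alpha N$ positive scores.

By duplication, $K_{\max}/n\le(\eta+\alpha)(1+N/n)$, and $N/n\to0$. Letting $\eta\to0$ and taking the infimum in (6) completes Step 1.

**Step 2: $\liminf K_{\rm avg}/n\ge\Phi(x)$.** Let $V$ attain $K_{\rm avg}$. By the sampling fact, $\alpha_V(k)\le K_{\rm avg}/n$.

Fix $\eta>0$. Form an embedding $W$ in $\mathbb R^{d+1}$ from the vectors $(v_i,0)$ and $\lceil\eta n\rceil$ new documents at $(0,1)$. A query can add all the new documents to any shortlist of $V$.

Put $k_0=\lfloor(1+\eta/2)k\rfloor$. By the law of large numbers, with probability tending to 1 at most $k$ of $k_0$ draws are old documents. Therefore

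$$\alpha_W(k_0)\le K_{\rm avg}/n+\eta+o(1).$$

For large $k$ we have $(d+2)/(2k_0)<1-x$, so the left side is at least $\Phi(x)$. Let $\eta\to0$. Since $K_{\rm avg}\le K_{\max}$, Steps 1 and 2 prove both limits.

**Step 3: bounds on $\Phi$.** In (2), take $m=\lceil e^2k(k+2t)/t\rceil$. Then $z\le1/e$, and the right side is $O(te^{-t})(1-\delta)^{-m}$. Since $t/k\to x$, this tends to zero whenever

$$-\log(1-\delta)<\frac{x^2}{e^2(1+2x)}.$$

This proves the lower bounds. The upper bound in (5) is the average performance of the moment curve, computed in Appendix A. The constant $1/4$ is proved in Appendix B. ∎

### 5.1 Implications

| $d/2k$ | Lower bound, any embedding | Achievable for every set | Moment curve, worst set |
|---|---|---|---|
| 0.99 | 0.0013% | 0.0051% | 1% |
| 0.90 | 0.11% | 0.52% | 10% |
| 0.75 | 0.56% | 3.5% | 25% |
| 0.50 | 1.6% | 15.4% | 50% |

*Table 1: Fraction of the corpus that must be reranked, in the limit of Theorem 3. The middle two columns evaluate (5), rounded outward.*

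Weller et al. leave open what happens when only a majority of the combinations must be served. In the regime of Theorem 3, optimizing for a uniformly random combination gains nothing on average over guaranteeing all of them. The moment curve has hard combinations, but they are a feature of that particular embedding.

## 6 Conclusion

Without a margin, dimension $2k$ gives exact retrieval, and every smaller dimension forces a worst-case shortlist that is linear in the corpus size. For deficits $t\ge\sqrt{k\log k}$, we determined the optimal length to be $\Theta(k+(t/k)^2n)$. In the range of Corollary 1, reranking a fraction $\delta$ of the corpus saves $\Theta(k\sqrt\delta)$ dimensions. For proportional deficits and $n\gg k$, the optimal worst-case and average-case fractions agree in the limit.

## Limitations

Our constructions use extremely small margins, and Theorem 3 needs very large $k$. They show how far margin-free lower bounds can be improved and are not practical encoders. Our lower bound applies only when $d<2k$, so it does not explain the failures on LIMIT, where $k=2$.

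For $t$ much smaller than $\sqrt{k\log k}$, we do not determine the order of $K_{\max}$. At $t=1$ and large $n$, the optimal fraction lies between orders $k^{-2}$ and $k^{-1}$. We also do not determine $\Phi$ exactly.

## References

- R. Ahlswede. Elimination of correlation in random codes for arbitrarily varying channels. *Z. Wahrsch. Verw. Gebiete*, 1978.
- N. Alon, P. Frankl, V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.
- N. Alon, G. Kalai. A simple proof of the upper bound theorem. *European J. Combin.*, 1985.
- K. Bangachev, G. Bresler, J. Kogan, Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.
- I. Bárány, J. Schmerl, S. Sidney, J. Urrutia. A combinatorial result about points and balls in Euclidean space. *Discrete Comput. Geom.*, 1989.
- K. Clarkson. A bound on local minima of arrangements that implies the upper bound theorem. *Discrete Comput. Geom.*, 1993.
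- K. Clarkson, P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 1989.
- P. Frankl. An extremal problem for two families of sets. *European J. Combin.*, 1982.
- B. Gonska, A. Padrol. Neighborly inscribed polytopes and Delaunay triangulations. *Adv. Geom.*, 2016.
- A. Kupavskii, N. Mustafa, J. Pach. New lower bounds for ε-nets. *SoCG*, 2016.
- J. Martin. Batch queues, reversibility and first-passage percolation. *Queueing Systems*, 2009.
- N. O'Connell. Directed percolation and tandem queues. Technical report, 1999.
- J. Pach, G. Tardos. Tight lower bounds for the size of epsilon-nets. *J. Amer. Math. Soc.*, 2013.
- A. Padrol. Many neighborly polytopes and oriented matroids. *Discrete Comput. Geom.*, 2013.
- S. Smorodinsky, M. Sulovský, U. Wagner. On center regions and balls containing many points. *COCOON*, 2008.
- U. Wagner. On a geometric generalization of the upper bound theorem. *FOCS*, 2006.
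- Z. Wang, H. Yin, L. Liu, H. Tong, Y. Song, G. Wong, S. See. $\mathbb R^{2k}$ is theoretically large enough for embedding-based top-$k$ retrieval. arXiv:2601.20844, 2026.
- O. Weller, M. Boratko, I. Naim, J. Lee. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2025.

## Appendix A: Shortlists on the Moment Curve

**Proposition 1.** *Let $v_i=(i,i^2,\dots,i^d)$. In the limit of Theorem 3, the maximum of $L_V(S)/n$ over $k$-sets tends to $x$. Its average tends to $x+(1-x)\log(1-x)=x^2/2+O(x^3)$.*

*Proof.* Put $q=\lfloor d/2\rfloor=k-t$. Any union of at most $q$ integer intervals is a shortlist, by placing polynomial roots just outside their endpoints. Conversely, a polynomial of degree at most $d$ is negative on at most $q+1$ intervals. So the documents omitted from a shortlist form at most $q+1$ intervals.

*Worst case.* Filling the $t$ smallest of the $k-1$ internal gaps of $S$ gives $L_V(S)\le k+tn/(k-1)$. For an evenly spaced $S$, at most $(q+1)\lceil n/k\rceil$ documents can be omitted. Both resulting bounds on $L_V(S)/n$ tend to $x$.

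*Average case.* First draw the documents as $\lceil nU_i\rceil$, with $U_1,\dots,U_k$ independent and uniform in $[0,1]$. Each of the $k+1$ spacings $\Delta_j$ of these points satisfies $\Pr[\Delta_j>z]=(1-z)^k$. Put $\lambda=-\log(1-x)$.

The omitted fraction is at most the sum of the $q+1$ largest spacings. That sum is at most

$$(q+1)\lambda/k+\sum_j(\Delta_j-\lambda/k)_+,$$

whose expectation tends to $(1+\lambda)e^{-\lambda}$.

For the other direction, fix $\lambda'>\lambda$ and fill all spacings of length at most $\lambda'/k$. By the bounded differences inequality, the number of longer spacings is $(e^{-\lambda'}+o(1))k$ with high probability. The sample and the filled spacings then form at most $q$ intervals. Their expected total length tends to $1-(1+\lambda')e^{-\lambda'}$, and rounding to documents adds $O(k/n)$. Letting $\lambda'\to\lambda$ gives the stated limit for independent draws.

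Finally, a uniform $k$-subset can be coupled to contain $k$ independent draws. Since $n/k\to\infty$, it can also be coupled to lie within $\lceil(1+\eta)k\rceil$ draws with high probability, for any fixed $\eta>0$. The limit is continuous in $x$, so it also holds for uniform subsets. ∎

## Appendix B: The Constant 1/4

We use the following first-passage percolation theorem (O'Connell, 1999; see Martin, 2009). Let $E_{i,j}$ be independent exponential variables of mean 1. If $a/k\to\alpha>0$ and $b/k\to\beta>0$, then in probability

$$\frac1k\ \min_{0\le j_1\le\dots\le j_a\le b}\ \sum_{i=1}^aE_{i,j_i}\ \longrightarrow\ \bigl(\sqrt{\alpha+\beta}-\sqrt\beta\bigr)^2.\tag{7}$$

Fix $\lambda>0$ and $0<x<p<\lambda e^{-\lambda}/2$. Use the embedding of Section 4.2 with $B=\lceil k/\lambda\rceil$, $P=k$ and $t=\lceil xk\rceil+1$. Its dimension $d_0=2(k-t)$ satisfies the constraint in (6) with $k_0=k$.

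Let $S$ consist of $k$ independent draws. The expected number of groups with $j_b=2$ is $(\lambda e^{-\lambda}/2+o(1))k$. By bounded differences, with high probability there are at least $M=\lfloor pk\rfloor$ of them. Condition on such an $S$, and call the first $M$ of these groups $b_1<\dots<b_M$.

Choose indices $q_1<\dots<q_t$. Take the two members of $S$ in each group $b_{q_i}$ together, and all other members one at a time. This uses at most $k-t$ rounds. The $i$-th pair costs at most

$$G\Bigl(b_{q_i},\ 1+\sum_{b<b_{q_i}}j_b-(i-1)\Bigr).$$

These variables are independent for distinct pairs $(i,q_i)$. By (3), each is stochastically dominated by $P/2$ times an exponential variable of mean 1.

The numbers $q_i-i$ form an arbitrary nondecreasing sequence in $\{0,\dots,M-t\}$. So by (7), with high probability over $S$ and the orders,

$$\frac{L_V(S)}{BP}\le\frac\lambda2\bigl(\sqrt p-\sqrt{p-x}\bigr)^2+o(1).$$

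The left side is always at most 1, so the bound also holds in expectation. Fixing orders that do at least as well as the expectation gives

$$\Phi(x)\le\frac\lambda2\bigl(\sqrt p-\sqrt{p-x}\bigr)^2.$$

Hence $\limsup_{x\to0}\Phi(x)/x^2\le\lambda/(8p)$. Letting $p\to\lambda e^{-\lambda}/2$ and then $\lambda\to0$ gives $1/4$. ∎
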